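# Breadth-first search suffices for community detection in small world networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected community of $k$ nodes is hidden in a network, and every node carries a noisy signal of membership. Chiang, Lam, Liu and Poor (2013) gave an efficient algorithm that, for bounded signals on small world and other homogeneous networks, recovers most of the community within a set of $1.55k$ nodes. We give a one-page, self-contained proof of a stronger theorem. For any $\alpha>1$ and sufficiently small constant noise, one breadth-first search recovers the *entire* community within a set of $\alpha k$ nodes, with high probability whenever $k=\Omega(\log n)$. The proof is a union bound over connected sets of a single size. We also give short proofs of the guarantees for the Steiner tree algorithms, for both bounded and Gaussian signals.

## 1 Introduction

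Suppose that each node of a social or biological network is tested for membership in an unknown connected set $S$ of size $k$, and that each test is inconclusive with probability $\gamma$. When $k=o(n)$, an algorithm that ignores the network and reports $O(k)$ nodes must miss about $\gamma k$ members. Chiang, Lam, Liu and Poor (2013), henceforth CLLP, proved this and asked how much connectivity helps.

Their main theorem provides, for small world and other homogeneous networks, an efficient algorithm whose output $\hat S$ satisfies, with probability close to one,

$$|\hat S|\le 1.55k\qquad\text{and}\qquad |S\setminus\hat S|\le\lambda\gamma k. \tag{1}$$

We worked from the abstract and appendices of CLLP, so this formulation is read off from their proofs (Appendices A, B, D, E and J) and is not a quotation. We therefore prove (1) under each of the two natural hypotheses on the parameters: that $\gamma$ is a sufficiently small constant, with $\lambda$ arbitrary, or that $\gamma$ and $\lambda$ satisfy the explicit condition of their Appendix J.

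**Our contribution.** CLLP reduce the problem to a Steiner tree problem, call an approximation algorithm, and rule out its bad outputs. The last step needs a count of connected sets (their Proposition 4.6). They prove it for sizes up to $n^{1/3}$, using a coupled branching process, an adversary, hypergeometric estimates and two nested inductions.

Our proof uses none of these tools. We discard the nodes that are certainly outside $S$ and output the component of a node that is certainly inside. This component contains $S$ automatically, so only its size needs attention, and the order in which the search visits nodes supplies the required count.

The result (Theorem 3.1) gives (1) with $\lambda=0$ and with any $\alpha>1$ in place of $1.55$. The algorithm takes linear time, and there is no upper limit on $k$. Sections 3.3 and 4, which the main proof does not use, treat the Steiner tree algorithms themselves.

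**Related work.** The model, and the idea of playing the number of connected sets against the noise, are due to CLLP. Arias-Castro and Grimmett (2013) studied components of a thresholded lattice as a test for the presence of an anomalous cluster. Our algorithm applies this percolation idea to recovery, and its analysis is a Peierls-type argument.

The counting bound is not new. Addario-Berry and Lei (2015, Proposition 3) proved a bound of the same form for the Newman–Watts small world, using domination by a Galton–Watson tree and Lagrange inversion. Dyer et al. (2020, Section 4.2) carried out the domination for general independent edges. Jackson and Sokal (2010, Section 7) give related weighted counts. We use only the classical encoding of an ordered tree by a traversal. Applied directly to the edge probabilities, it makes both the branching process and the generating functions unnecessary.

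**Organization.** Section 2 gives the model. Section 3 treats bounded signals and proves the main theorem. Section 4 treats Gaussian signals, with one calculation left to Appendix A.

## 2 Model

**The network.** Let $G=(V,E)$ be a random graph on $n$ nodes. A set of nodes is *connected* if it induces a connected subgraph. Let $N_\ell$ be the number of connected sets of size $\ell$. We use the word homogeneous for the property that CLLP establish in their Proposition 4.6.

**Definition 2.1.** *Let $\tau\ge1$. The random graph $G$ is $\tau$-homogeneous if $\Pr[N_\ell>n\tau^\ell/\epsilon]\le\epsilon$ for every $\ell\ge1$ and $\epsilon\in(0,1)$.*

The main example is the undirected form of the *small world* of Kleinberg (2000). Its nodes form a $\sqrt n\times\sqrt n$ lattice. Lattice neighbors are always adjacent. A pair at lattice distance $j\ge2$ is adjacent with probability $1/(qj^2)$, independently of all other pairs, where $q=\Theta(\log n)$. At most $4j$ nodes lie at distance $j$ from a given node, so every expected degree is at most

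$$4+\sum_{j=2}^{2\sqrt n}\frac{4j}{qj^2}\le 4+\frac{4\log(2\sqrt n)}{q}=O(1). \tag{2}$$

All logarithms are natural.

**The community.** The set $S$ is any connected set of size $k$. It may be chosen by an adversary who has seen $G$. Its elements are called *members*.

**The signals.** Given $G$ and $S$, the nodes receive independent signals. In the bounded model, with $0<\gamma<1$, a member's signal is uniform on $[1-\gamma,2-\gamma]$ and a non-member's is uniform on $[0,1]$. A node is *high* if its signal exceeds $1$, *low* if its signal is below $1-\gamma$, and *median* otherwise. Thus every high node is a member, no low node is a member, and each node is median with probability $\gamma$.

## 3 Bounded signals

The algorithm has three steps.

- *Step 1.* Delete all low nodes.
- *Step 2.* Pick any high node. If there is none, output the empty set.
- *Step 3.* Run breadth-first search from that node, and output the set $\hat S$ of nodes reached.

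It takes time $O(n+|E|)$ and does not need to know $k$.

**Theorem 3.1.** *Let $G$ be $\tau$-homogeneous, let $\alpha>1$ and $c>1$, and suppose that $\gamma\le(c\tau)^{-\alpha/(\alpha-1)}$. Then for every $k$ and every $\epsilon\in(0,1)$,*

$$\Pr\big[\,S\subseteq\hat S\ \text{ and }\ |\hat S|\le\alpha k\,\big]\ \ge\ 1-\epsilon-\frac{2n}{\epsilon}\,c^{-k}.$$

**Proposition 3.2.** *Suppose that the edges of $G$ are independent and that every expected degree is at most $D$, where $D\ge1$. Then $\mathrm E[N_\ell]\le n(4D)^\ell$ for all $\ell\ge1$. Hence, by Markov's inequality, $G$ is $4D$-homogeneous.*

By (2), the small world is homogeneous with a constant $\tau$. Taking $\epsilon=1/n$ and $c=e^{3/a}$ in the theorem gives the following.

**Corollary 3.3.** *Let $G$ be a small world, or any $\tau$-homogeneous graph with $\tau$ constant. For all constants $\alpha>1$ and $a>0$ there is a constant $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $k\ge a\log n$, then $S\subseteq\hat S$ and $|\hat S|\le\alpha k$ with probability at least $1-3/n$. In particular, the choice $\alpha=1.55$ gives (1) for every $\lambda\ge0$.*

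### 3.1 Proof of Theorem 3.1

Let $m=\lceil\alpha k\rceil$ and consider two events.

- *Event 1:* Some node is high.
- *Event 2:* Every connected set of size $m$ contains a low node.

Under Event 1 the search starts in $S$. Since $S$ is connected and has no low node, $S\subseteq\hat S$. Under Event 2 the search reaches at most $m-1<\alpha k$ nodes, since otherwise the first $m$ nodes reached would form a connected set with no low node.

Event 1 fails only if all members are median, which has probability $\gamma^k\le c^{-k}$.

For Event 2, condition on $G$ and $S$. A set of size $m$ contains at least $m-k$ non-members, and if it has no low node then all of these are median. Since $m-k\ge m(\alpha-1)/\alpha$, a union bound gives

$$\Pr[\text{Event 2 fails}\mid G,S]\ \le\ N_m\,\gamma^{m-k}\ \le\ N_m\,(c\tau)^{-m}. \tag{3}$$

Except with probability $\epsilon$ we have $N_m\le n\tau^m/\epsilon$, and then (3) is at most $(n/\epsilon)c^{-k}$. The total failure probability is therefore at most $c^{-k}+\epsilon+(n/\epsilon)c^{-k}$. □

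### 3.2 Proof of Proposition 3.2

Breadth-first search inside a connected set of size $\ell$ lists its nodes as $v_1,\dots,v_\ell$, where each $v_i$ with $i\ge2$ is discovered from a neighbor $v_{\pi(i)}$ with $\pi(i)<i$. Nodes are processed in order of discovery, so $\pi$ is nondecreasing. The numbers $i+\pi(i)$ are then strictly increasing, so they form a subset of $\{1,\dots,2\ell\}$ that determines $\pi$. Hence there are at most $4^\ell$ possible maps $\pi$.

Let $p(u,v)$ be the probability of the edge $\{u,v\}$, with $p(v,v)=0$. For distinct $v_1,\dots,v_\ell$, the $\ell-1$ pairs $\{v_{\pi(i)},v_i\}$ are distinct, so they are edges independently. Allowing repeated nodes only adds nonnegative terms, so

$$\mathrm E[N_\ell]\ \le\ \sum_\pi\ \sum_{v_1,\dots,v_\ell\in V}\ \prod_{i=2}^{\ell}p(v_{\pi(i)},v_i).$$

Fix $\pi$ and sum over $v_\ell,v_{\ell-1},\dots,v_2$ in this order. When its turn comes, $v_i$ occurs only in the factor $p(v_{\pi(i)},v_i)$, whose sum over $v_i$ is at most $D$. Finally there are $n$ choices of $v_1$. Thus $\mathrm E[N_\ell]\le4^\ell D^{\ell-1}n\le n(4D)^\ell$. □

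This completes the proof of the main theorem.

*Remark.* Inequality (3) holds for every fixed graph, so the exact form of Definition 2.1 matters little. For example, Appendix J of CLLP uses only a bound $N_\ell\le2^k\tau_0^\ell$. Under that bound, (3) with $\tau=2\tau_0$ is at most $c^{-k}$.

### 3.3 The Steiner tree algorithm

The calculation in Appendix J of CLLP obtains the bound $c_0^{-k}$ under the condition

$$\gamma^{\lambda\gamma}\le\frac1{2c_0\tau_0}, \tag{4}$$

where $c_0>1$ and $\tau_0\ge1$ is their counting constant. We now prove (1) for the Steiner tree algorithm under this same condition. No counting is needed.

To specify the algorithm we use the result of Robins and Zelikovsky (2005): given terminals in a connected graph, one can find in polynomial time a tree that contains them and has at most $1.55$ times the minimum number of edges. We apply it to the component containing $S$, with the high nodes as terminals. It makes no difference to the proof whether the low nodes are deleted first.

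**Proposition 3.4.** *Let $G$ be any graph and assume (4). The node set $\hat S$ of this tree satisfies (1) with probability at least $1-c_0^{-k}$.*

*Proof.* A spanning tree of $S$ contains all terminals, so $|\hat S|\le1.55(k-1)+1\le1.55k$. Every missed member is median. With $j=\lceil\lambda\gamma k\rceil$, the probability that at least $j$ members are median is at most

$$\binom kj\gamma^j\le\big(2\gamma^{\lambda\gamma}\big)^k\le c_0^{-k}.\qquad\square$$

*Remark.* Since $\gamma^\gamma\ge e^{-1/e}$, condition (4) forces $\lambda>e\log2>1$. It therefore excludes the range $\lambda<1$, in which the network gives a real advantage. Theorem 3.1 covers that range.

For small $\lambda$, a minimum Steiner tree is in fact not enough. Let $S$ be a $2\times(k/2)$ lattice rectangle. Its first row, together with the high nodes of its second row, is connected and contains every terminal. A minimum Steiner tree is no larger than this set, so it misses at least as many members as there are median nodes in the second row. For fixed $\gamma$ and $k\to\infty$, that number is $(\tfrac12+o(1))\gamma k$ with high probability.

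## 4 Unbounded signals

Now let the signal $x_v$ have law $N(\mu,1)$ for members and $N(0,1)$ for non-members. Following CLLP, give node $v$ the prize $b(v)=-\log(1-\Phi(x_v))$, where $\Phi$ is the standard normal distribution function. Let $\nu_1$ and $\nu_0$ be the mean prizes of a member and a non-member, and charge $\omega=(\nu_1-\nu_0)/2$ per edge. The prize-collecting Steiner tree problem asks for a nonempty connected set $T$ that maximizes

$$F(T)=\sum_{v\in T}b(v)-\omega(|T|-1).$$

The next statement gives the conclusion of their Proposition 5.1. We compare $T$ with $S$ directly, so that the prizes of their common nodes cancel.

**Proposition 4.1.** *Let $G$ be $\tau$-homogeneous and let $\delta>0$. There is a constant $\mu_0=\mu_0(\tau,\delta)$ such that, for $\mu\ge\mu_0$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon-(n/\epsilon)4^{-k}$ every maximizer $T$ of $F$ satisfies $|T\triangle S|<\delta k$.*

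*Proof.* For a non-member $u$ and a member $v$, put

$$\theta=\max\Big\{\mathrm E\,e^{(b(u)-\omega)/2},\ \mathrm E\,e^{(\omega-b(v))/2}\Big\}.$$

Appendix A shows that $\theta\to0$ as $\mu\to\infty$. Choose $\mu_0$ so that $\theta\le(4\tau)^{-(1+2/\delta)}$ for all $\mu\ge\mu_0$.

Condition on $G$ and $S$. Let $T$ be a connected set of size $\ell$ with $s=|T\triangle S|\ge\delta k$. Then $\ell+k\le s+2k\le(1+2/\delta)s$. Moreover,

$$F(T)-F(S)=\sum_{u\in T\setminus S}(b(u)-\omega)+\sum_{v\in S\setminus T}(\omega-b(v))$$

is a sum of $s$ independent terms. By Markov's inequality,

$$\Pr[F(T)\ge F(S)]\le\mathrm E\,e^{(F(T)-F(S))/2}\le\theta^s\le(4\tau)^{-\ell}\,4^{-k}.$$

Apply Definition 2.1 with $\epsilon2^{-\ell}$ in place of $\epsilon$. Except with probability $\epsilon$, we have $N_\ell\le n(2\tau)^\ell/\epsilon$ for all $\ell\ge1$ at once. In that case, the probability that some such $T$ has $F(T)\ge F(S)$ is at most

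$$\frac n\epsilon\,4^{-k}\sum_{\ell\ge1}2^{-\ell}=\frac n\epsilon\,4^{-k}.$$

Since $S$ is connected, every maximizer has $F(T)\ge F(S)$, and the claim follows. □

## A Deferred calculations

We show that the quantity $\theta$ of Section 4 tends to $0$ as $\mu\to\infty$.

The function $g(x)=-\log(1-\Phi(x))$ is nonnegative and increasing. The standard Gaussian tail estimates give $g(x)\ge x^2/2$ for $x\ge0$, and $g(x)\sim x^2/2$ as $x\to\infty$. So for each $\eta>0$ there is a constant $C_\eta$ such that, for all real $x$,

$$\tfrac12\max(x,0)^2\le g(x)\le\tfrac{1+\eta}{2}x^2+C_\eta.$$

Taking expectations under $N(\mu,1)$ gives $\nu_1=(\tfrac12+o(1))\mu^2$.

For a non-member $u$, the variable $1-\Phi(x_u)$ is uniform on $[0,1]$, so $b(u)$ is exponential with mean $\nu_0=1$. Hence $\omega=(\tfrac14+o(1))\mu^2$, and

$$\mathrm E\,e^{(b(u)-\omega)/2}=2e^{-\omega/2}\to0.$$

For a member $v$,

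$$\mathrm E\,e^{-b(v)/2}\le\Pr[x_v<0]+\mathrm E\,e^{-x_v^2/4}\le e^{-\mu^2/2}+\sqrt{2/3}\;e^{-\mu^2/6}.$$

Multiplying by $e^{\omega/2}=e^{(1/8+o(1))\mu^2}$ gives $\mathrm E\,e^{(\omega-b(v))/2}\le e^{-(1/24-o(1))\mu^2}\to0$. □
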